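# TESTING FOR THE EQUALITY OF DISTRIBUTIONS WITH FREQUENCIES NEAR SAMPLE DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The characteristic distance of Li, Shi and Zhang compares two characteristic functions at standardized differences of observations. We ask whether frequencies of this kind can identify a distribution. As defined, the distance can vanish for distinct laws, even when they have smooth densities and all moments. We therefore pool the populations and randomize the length of the frequency, so that the frequencies run along the chords of the pooled support. Our main result is a Cramér–Wold theorem for these directions. In every finite dimension, two laws are equal if their characteristic functions agree on all lines within some positive angle of a chord, however small that angle is. No moment, density or support condition is required. The chords alone suffice in the plane. They also suffice in every dimension for mixed discrete–continuous laws, when the pooled support is a finite union of affine subspaces, and when one law has an exponential moment. Whether they always suffice in dimension three or more remains open. For a positive angle, fixed dimension and comparable sample sizes, the resulting permutation test is consistent against every fixed alternative.

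**Key words and phrases:** Analytic wave front set, Characteristic distance, Cramér–Wold theorem, Heavy tails, Permutation procedure, Test of homogeneity.

## 1. Introduction

Many tests of homogeneity integrate the squared difference of two characteristic functions against a weight. The energy distance (Székely and Rizzo, 2004) and the maximum mean discrepancy with a Gaussian kernel (Gretton et al., 2012) are of this form. Their weights have full support, so each distance vanishes only when the two laws coincide.

Li, Shi and Zhang (preprint) proposed to let the data supply the weight. Their characteristic distance uses the frequencies $(X-X')/\sigma_X$ and $(Y-Y')/\sigma_Y$. Their Proposition 1, on which the test rests, states that this distance vanishes only under the null hypothesis. However, a weight built from differences need not have full support, and we show below that the proposition fails as stated. A related proposal is that of Nguyen et al. (2024), who project along differences of observations after perturbing them by noise with full support on the sphere. With such noise, identification is classical and does not depend on the differences at all. It has thus remained unclear whether the differences themselves point in enough directions.

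Another line of work studies the Cramér–Wold theorem with a restricted set of directions. Cuesta-Albertos, Fraiman and Ransford (2007) proved that any set of directions not contained in an algebraic hypersurface is sufficient, provided one of the laws satisfies Carleman's moment condition. Cholaquidis and Hernández-Banadik (2026) treated weak convergence under moment determinacy. Without a tail condition, no fixed set of directions that misses an open cone identifies all laws (Bélisle, Massé and Ransford, 1997). Results free of moments are known for special models, such as elliptical laws (Fraiman, Moreno and Ransford, 2022), and for special supports, such as quadrics (Gröchenig and Jaming, 2020). The latter belong to the theory of Heisenberg uniqueness pairs (Hedenmalm and Montes-Rodríguez, 2011).

We show that the tail condition can be removed for every support once the directions are tied to that support. The problem is easy when the differences point in a dense set of directions, as they do for laws with densities. The difficulty lies with singular laws having arbitrary tails, whose supports may be discrete, curved or fractal. The main contributions are as follows.

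- **Counterexamples**: The original distance can vanish for distinct normal laws with a singular covariance matrix, and for distinct laws with smooth densities.
- **Arbitrary distributions**: Every conic neighborhood of the closed set of chord directions identifies the pair of laws, in every finite dimension and without further assumptions.
- **Exact differences**: The neighborhood can be dropped for all laws in the plane, and for three classes of laws in every dimension.
- **Permutation test**: The resulting test is invariant under similarities. With a positive angle and comparable sample sizes, it is consistent against all fixed alternatives, uniformly over separated pairs from a tight family.

The rest of the paper is organized as follows. Section 2 gives the counterexamples and defines the modified distance. Section 3 contains the identification theorems, Section 4 treats the test, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials at the end of the paper.

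## 2. Chord distance

Let $X$ and $Y$ be random vectors in $R^p$ with laws $\mu,\nu$ and characteristic functions $f_X,f_Y$. Put $F=f_X-f_Y$. We test $H_0:\mu=\nu$ against $H_1:\mu\ne\nu$. Primes on random vectors denote independent copies, and a *flat* is a nonempty affine subspace. For a finite signed measure $\lambda$, write $\hat\lambda(t)=\int e^{i\langle t,x\rangle}d\lambda(x)$. The transform $\hat\lambda$ vanishes on a linear subspace if and only if the orthogonal projection of $\lambda$ onto that subspace is zero.

With $\sigma_X^2=Var\langle X'',X-X'\rangle$ and $\sigma_Y^2$ defined likewise, the characteristic distance is

$$CD(X,Y)=E\left|F\left(\frac{X-X'}{\sigma_X}\right)\right|^2+E\left|F\left(\frac{Y-Y'}{\sigma_Y}\right)\right|^2 .$$

**Proposition 1.** *There are $X,Y$ with $\mu\neq\nu$, $0<\sigma_X=\sigma_Y<\infty$ and $CD(X,Y)=0$ in each of the following classes:*

*(a) normal vectors in $R^2$ with a singular covariance matrix;*

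*(b) real random variables with smooth densities and finite moments of all orders.*

In (a), differences within a population miss the direction that separates the populations. In (b), the lengths of the frequencies miss the set where $F\ne0$. The next definition removes both defects.

**Definition 1.** (Chord distance)

Fix $\theta\in(0,1)$ and $\varepsilon\in[0,1)$. Let $Z,Z'$ be independent with law $\theta\mu+(1-\theta)\nu$, and put $\Delta=Z-Z'$. Independently, let $\xi\sim N(0,1)$ and let $U$ be uniform on the unit ball. Set

$$\tau_\varepsilon=\xi\,\frac{\Delta+\varepsilon|\Delta|U}{|\Delta|^2},$$

with $\tau_\varepsilon=0$ if $\Delta=0$. The chord distance is

$$CH_\varepsilon(X,Y)=E|F(\tau_\varepsilon)|^2. \tag{2.1}$$

**Remark 1.** The frequency makes an angle of at most $\arcsin\varepsilon$ with the line through $Z$ and $Z'$. No moments enter the definition. The distance is unchanged when the same translation, orthogonal map or dilation is applied to $X$ and $Y$.

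A *chord* of a set $S$ is a difference of two of its points. Define the closed cones

$$D_\varepsilon(S)=\mathrm{cl}\{s(x-y+\varepsilon|x-y|u):s\in R,\ x,y\in S,\ |u|\le1\},\qquad D(S)=D_0(S).$$

Let $S_{XY}$ be the support of $\mu+\nu$. The support of $\tau_\varepsilon$ is $D_\varepsilon(S_{XY})$, and $F$ is continuous. Hence

$$CH_\varepsilon(X,Y)=0\quad\text{if and only if}\quad F=0\text{ on }D_\varepsilon(S_{XY}). \tag{2.2}$$

**Definition 2.** (Empirical chord distance)

Let $Z_1,\dots,Z_N$, $N=n+m$, consist of a sample of size $n$ from $\mu$ followed by an independent sample of size $m$ from $\nu$. Put $c_k=1/n$ for $k\le n$ and $c_k=-1/m$ for $k>n$. The test statistic is

$$T_{n,m}=\frac1{N^2}\sum_{a,b=1}^N\sum_{k,l=1}^Nc_kc_l\,K_\varepsilon(Z_a-Z_b,Z_k-Z_l), \tag{2.3}$$

where $K_\varepsilon(0,z)=1$ and, for $d\ne0$,

$$K_\varepsilon(d,z)=E\exp\left\{-\frac{(\langle d,z\rangle+\varepsilon|d||z|U_1)^2}{2|d|^4}\right\}.$$

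This is (2.1) evaluated at the two empirical laws with $\theta=n/N$.

## 3. Main Theorems on the characteristic property

Our main result says that a nonzero measure cannot have all its frequencies bounded away in angle from its own chords.

**Theorem 1.** *Let $\lambda$ be a finite signed measure on $R^p$ with support $S$. Let $\Gamma$ be an open cone containing $D(S)\setminus\{0\}$. If $\hat\lambda=0$ on $\Gamma\cup\{0\}$, then $\lambda=0$.*

*Consequently, for every $p\ge1$, every $\varepsilon\in(0,1)$ and all random vectors $X,Y$ in $R^p$,*

$$CH_\varepsilon(X,Y)=0\quad\text{if and only if}\quad\mu=\nu.$$

**Remark 2.** If $S_{XY}$ lies in the graph of a Lipschitz function, then $D_\varepsilon(S_{XY})$ misses an open cone for small $\varepsilon$. It then fails to identify general laws, although it identifies the laws from which it was built. In the language of harmonic analysis, $(S,D_\varepsilon(S))$ is a Heisenberg uniqueness pair, for finite signed measures, for every nonempty closed set $S$ and every $\varepsilon>0$.

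The proof uses two classical tools from the support theory of Radon transforms (see Boman and Quinto, 1987, for this approach): the microlocal form of Holmgren's theorem and Kashiwara's watermelon theorem. The new step is geometric. The chord condition forces an arbitrary closed support to contain a piece of a Lipschitz manifold. The projection onto a tangent space of that piece is then one-to-one on the entire support.

We next consider $\varepsilon=0$. Call a law *mixed* if, for some countable $C\subset R$, it is absolutely continuous with respect to the $p$-fold product of the measure "Lebesgue plus counting measure on $C$". This includes all discrete laws, all laws with densities, and the usual models that combine continuous, count and zero-inflated variables.

**Theorem 2.** *Suppose that one of the following holds:*

*(i) $p\le2$;*

*(ii) $S_{XY}$ is a finite union of flats;*

*(iii) $\mu$ and $\nu$ are mixed;*

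*(iv) $Ee^{a|X|}<\infty$ for some $a>0$.*

*Then $CH_0(X,Y)=0$ if and only if $\mu=\nu$.*

**Remark 3.** Cases (i)–(iii) involve no tail condition. Case (iv) is elementary and is included for completeness. In each case the chords may lie in an algebraic hypersurface, so the criterion of Cuesta-Albertos, Fraiman and Ransford (2007) need not apply.

## 4. Main Theorems on the permutation test

The permutation p-value is the proportion of the $N!$ relabelings for which (2.3) is at least its observed value. We reject $H_0$ when it is at most $\alpha\in(0,1)$. Assume without loss of generality that $n\le m$.

**Theorem 3.** *Let $p\ge1$ and $\varepsilon\in[0,1)$. The test has level at most $\alpha$. Let $\delta=CH_\varepsilon(X,Y)$ with $\theta=n/N$. If $n\delta\ge96/\alpha$, then its power is at least*

$$1-\exp(-n\delta^2/2304).$$

Combining this bound with Theorem 1 gives consistency without moment assumptions.

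**Theorem 4.** *Fix $p$, $\eta>0$, $\theta_0\in(0,1/2]$ and a tight family $\mathcal K$ of laws on $R^p$. Suppose that $\varepsilon>0$ or $p\le2$. There are $c>0$ and $n_0$ such that the power is at least $1-e^{-cn}$ whenever $n\ge n_0$, $n/N\ge\theta_0$, and $\mu,\nu\in\mathcal K$ have Lévy–Prokhorov distance at least $\eta$.*

Taking $\mathcal K=\{\mu,\nu\}$ covers every fixed alternative. For $\varepsilon=0$ and $n/N$ bounded away from zero, Theorems 2 and 3 give consistency against each fixed alternative satisfying one of (i)–(iv).

## 5. Discussion

Differences of observations can serve as frequencies for testing equality of arbitrary distributions. It is enough to pool the samples, randomize the lengths, and allow an arbitrarily small angular perturbation.

Two questions are not settled here. First, we have not shown that the perturbation can always be removed when $p\ge3$. Any counterexample must avoid all four cases of Theorem 2. Second, Theorem 1 is qualitative. The constants in Theorem 3 do not depend on $p$, but $\delta$ may decrease with $p$, and we claim no separation rate in growing dimension.

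## Supplementary Materials

### S1. Proof of Proposition 1

(a) Let $X\sim(G,0)$ and $Y\sim(G,1)$, where $G\sim N(0,1)$. Then $\sigma_X^2=\sigma_Y^2=2$. Every frequency has the form $(t,0)$, and $F(t,0)=0$.

(b) Let $A=\mathbb Z+[-1/8,1/8]$. Choose a nonzero smooth even function $\psi\ge0$ of period one, supported in $A$. Choose a nonzero even Schwartz function $\phi\ge0$ whose Fourier transform is supported in $[-1,1]$. Let $g$ be the probability density proportional to $\psi\phi$. The Fourier series of $\psi$ shows that the Fourier transform of $g(x)\cos\pi x$ is supported in

$$B=\pi+2\pi\mathbb Z+[-1,1].$$

For $\kappa\in(0,1)$ and a smooth even density $q$ with compact support in $A$, let $X$ and $Y$ have densities

$$(1-\kappa)q(x)+\kappa g(x)(1\pm\cos\pi x).$$

Since $0\notin B$, these are distinct even probability densities with a common variance $v$.

The variance of $q$ can be any number above $1/64$. For small $\kappa$ we may therefore arrange that $v=1/(2\sqrt2\pi)$. Then $\sigma_X=\sigma_Y=\sqrt2v=1/(2\pi)$. All frequencies lie in $2\pi(A-A)=2\pi\mathbb Z+[-\pi/2,\pi/2]$, which is disjoint from $B$. Hence $CD(X,Y)=0$. $\square$

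### S2. Proof of Theorem 1

Suppose that $\lambda\ne0$. Since $\hat\lambda(0)=0$, the support $S$ has at least two points. Replacing $\Gamma$ by $(\Gamma\cap-\Gamma)\setminus\{0\}$, we may assume that $\Sigma=R^p\setminus\Gamma$ is a closed symmetric cone with

$$\mathrm{supp}\,\hat\lambda\subset\Sigma,\qquad \Sigma\cap D(S)=\{0\}. \tag{S.1}$$

In particular $\Sigma\ne R^p$.

Let $WF_A(\lambda)$ be the analytic wave front set of $\lambda$, a closed conic subset of $R^p\times(R^p\setminus\{0\})$. Put

$$W_x=\{0\}\cup\{\eta:(x,\eta)\in WF_A(\lambda)\}.$$

We use three results from Hörmander (1990).

- *Lemma 8.4.17.* If the Fourier transform of a tempered distribution $u$ is supported in a closed cone $\Sigma$, then $WF_A(u)\subset R^p\times\Sigma$.
- *Theorem 8.5.6 (Holmgren).* Let $h$ be real analytic, and suppose that its restriction to $\mathrm{supp}\,u$ has a minimum at $x$, with $\nabla h(x)\ne0$. Then $(x,\pm\nabla h(x))\in WF_A(u)$.
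- *Theorem 9.6.6 (Kashiwara).* For such $h$ and $x$, if $(x,\eta)\in WF_A(u)$, then $(x,\eta+t\nabla h(x))\in WF_A(u)$ for every real $t$ for which this vector is nonzero.

They give the following two facts.

**(F1)** The set $\{(x,\eta):\eta\in W_x\}$ is closed, and $W_x\subset\Sigma$ for all $x$.

**(F2)** If a polynomial $h$ attains its minimum over $S$ at $x$, then $W_x+R\nabla h(x)\subset W_x$.

*Step 1: subspaces of $\Sigma$ give one-to-one projections.* Let $L\subset\Sigma$ be a linear subspace and let $P$ be the orthogonal projection onto $L^\perp$. By (S.1), $P$ does not vanish on the compact set of unit vectors of $D(S)$. Thus, for some $c>0$,

$$|Px-Py|\ge c|x-y|,\qquad x,y\in S.$$

So $P$ maps $S$ homeomorphically onto a closed subset of $L^\perp$, with Lipschitz inverse.

*Step 2: choice of a subspace.* Let $k\ge0$ be the largest integer such that $W_x$ contains a $k$-dimensional subspace for every $x\in S$. Then $k<p$. Let $S'$ be the set of $x\in S$ for which $W_x$ contains a subspace of dimension $k+1$. By (F1) and compactness of the Grassmannian, $S'$ is closed. By the choice of $k$, $S'\ne S$.

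Measure the distance between two $k$-dimensional subspaces by the operator norm of the difference of their orthogonal projections. Cover the Grassmannian by finitely many closed sets $\mathcal G_j$ of diameter at most $1/2$. The sets

$$S_j=\{x\in S:W_x\text{ contains a member of }\mathcal G_j\}$$

are closed and cover $S$. Hence one of them contains a nonempty relatively open subset $O$ of $S\setminus S'$.

For each $x\in O$ choose $L_x\in\mathcal G_j$ with $L_x\subset W_x$, and let $L$ be one of these subspaces. The diameter bound gives

$$L_x\cap L^\perp=\{0\},\qquad x\in O. \tag{S.2}$$

Since $L\subset\Sigma$, Step 1 applies to the projection $P$ onto $L^\perp$. In particular, $P(O)$ is relatively open in the closed set $P(S)$.

*Step 3: $P(O)$ is open in $L^\perp$.* Otherwise some $z\in P(O)$ is a limit of points $w\in L^\perp\setminus P(S)$. A point of $P(S)$ nearest to $w$ lies within $2|w-z|$ of $z$. For $w$ close enough to $z$, it therefore equals $Px$ for some $x\in O$.

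The polynomial $h(y)=|Py-w|^2$ attains its minimum over $S$ at $x$. Its gradient there is $2(Px-w)$, a nonzero vector of $L^\perp$. By (F2),

$$L_x+R(Px-w)\subset W_x.$$

By (S.2) this subspace has dimension $k+1$, which contradicts $x\notin S'$.

*Step 4: a tangent space.* Steps 1 and 3 show that

$$O=\{z+g(z):z\in P(O)\}$$

for a Lipschitz map $g$ from the open set $P(O)\subset L^\perp$ into $L$. By Rademacher's theorem, $g$ is differentiable at some $z_0$. Put

$$x_0=z_0+g(z_0),\qquad V=\{v+Dg(z_0)v:v\in L^\perp\}.$$

Every vector of $V$ is a limit of multiples of chords, so $V\subset D(S)$.

We claim that $V^\perp\subset\Sigma$. Let $e\in V^\perp$ be a unit vector. Since $S$ coincides with $O$ near $x_0$,

$$\langle y-x_0,e\rangle=o(|y-x_0|)\qquad\text{as }y\to x_0,\ y\in S.$$

For $t>0$, let $y_t$ be a point of $S$ nearest to $x_0+te$. Comparison with $x_0$ gives

$$|y_t-x_0|^2\le2t\langle y_t-x_0,e\rangle .$$

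Hence $|y_t-x_0|=o(t)$ as $t\downarrow0$. Applying (F2) to $h(y)=|y-x_0-te|^2$ gives $x_0+te-y_t\in W_{y_t}\subset\Sigma$. Dividing by $t$ and letting $t\downarrow0$ shows that $e\in\Sigma$.

*Step 5: conclusion.* Since $V\subset D(S)$, the transform $\hat\lambda$ vanishes on $V$, so the projection of $\lambda$ onto $V$ is zero. Since $V^\perp\subset\Sigma$, Step 1 shows that this projection maps $S$ homeomorphically onto a closed set. Therefore $\lambda=0$, a contradiction.

For the second assertion, take $\lambda=\mu-\nu$, whose support lies in $S_{XY}$. For every nonzero $z\in D(S_{XY})$, the cone $D_\varepsilon(S_{XY})$ contains the ball with center $z$ and radius $\varepsilon|z|$. By (2.2), the first assertion applies with $\Gamma$ equal to the interior of $D_\varepsilon(S_{XY})$. The converse is immediate. $\square$

### S3. Two lemmas on flats

The extremal argument in the first lemma is in the spirit of Kelly's proof of the Sylvester–Gallai theorem.

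**Lemma 1.** *Let a finite signed measure $\lambda$ be carried by finitely many flats $A_1,\dots,A_r$. If $\hat\lambda$ vanishes on $\mathrm{span}(A_i-A_k)$ for all $i,k$, including $i=k$, then $\lambda=0$.*

*Proof.* Suppose that $\lambda\neq0$. Among all families of distinct flats satisfying the hypotheses, choose one whose largest dimension $d$ is minimal. Subject to this, let the number of $d$-dimensional flats be minimal. Let $H_{ik}$ be the affine hull of $A_i\cup A_k$, and let $P_{ik}$ be the orthogonal projection onto it. By hypothesis, the image of $\lambda$ under $P_{ik}$ is zero.

We first claim that

$$\dim A_i=\dim A_k=d\ \Longrightarrow\ P_{ik}A_j=A_i\text{ for some }j\ne i. \tag{S.3}$$

Otherwise, each $B_j=A_i\cap P_{ik}A_j$ with $j\ne i$ is empty or has dimension less than $d$. For a Borel set $E\subset A_i\setminus\bigcup_{j\ne i}B_j$, the set $P_{ik}^{-1}E$ meets $\bigcup_jA_j$ exactly in $E$. Thus $\lambda(E)=0$. We may then replace $A_i$ by the nonempty sets $B_j$. This preserves the hypotheses and contradicts minimality.

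For flats of dimension $d$, let $J(i,k)\in[0,1]$ be the absolute Jacobian of the orthogonal projection from $A_i$ to $A_k$, with $J=1$ if $d=0$. Note that $J(i,i)=1$. Choose $(i,k)$ with the smallest positive value of $J$. Among such pairs, choose one for which $\mathrm{dist}(A_i,A_k)$ is largest.

Take $j$ from (S.3). Then $\dim A_j=d$, and $P_{ik}$ maps $A_j$ onto $A_i$ with a Jacobian $J'\in(0,1]$. The projection onto $A_k$ factors through $P_{ik}$, so

$$J(j,k)=J'J(i,k)>0.$$

Minimality gives $J'=1$. Hence $P_{ik}$ is an isometry on $A_j$, which means that $A_j=A_i+v$ for a nonzero vector $v$ orthogonal to $H_{ik}$. But then $J(j,k)=J(i,k)$ and

$$\mathrm{dist}(A_j,A_k)^2=\mathrm{dist}(A_i,A_k)^2+|v|^2,$$

contradicting the choice of $(i,k)$. $\square$

**Lemma 2.** *Let $\lambda$ be a finite signed measure carried by a countable set $B$. If $\hat\lambda(s(x-y))=0$ for all $s\in R$ and $x,y\in B$, then $\lambda=0$.*

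*Proof.* Call a nonempty set *spread* if it is not covered by finitely many proper subflats of its affine hull. By induction on the dimension of the hull, $B$ is a finite union of spread sets $B_i$. Let $A_i$ be their hulls. Fix $i,k$ and put $L=\mathrm{span}(A_i-A_k)$.

The set $B_i-B_k$ is not covered by finitely many proper subspaces $L_1,\dots,L_r$ of $L$. Indeed, each set $\{y\in A_k:A_i-y\subset L_l\}$ is empty or a proper subflat of $A_k$, so some $y\in B_k$ avoids all of them. For this $y$, each set $\{x\in A_i:x-y\in L_l\}$ is empty or a proper subflat of $A_i$, so some $x\in B_i$ avoids all of these.

Fix $z\in B$, and list the points of $B\setminus(z+L^\perp)$ as $z_1,z_2,\dots$. For every $r$ we can choose $v_r\in B_i-B_k$ with $\langle v_r,z_l-z\rangle\ne0$ for all listed $l\le r$. By hypothesis, $\lambda\{x:\langle v_r,x-z\rangle=0\}=0$. Therefore

$$|\lambda(z+L^\perp)|\le\sum_{l>r}|\lambda\{z_l\}|\longrightarrow0 .$$

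Thus the projection of $\lambda$ onto $L$ is zero, and Lemma 1 applies. $\square$

### S4. Proof of Theorem 2

Let $\lambda=\mu-\nu$ and $S=\mathrm{supp}\,\lambda$. By (2.2), we must show that $\lambda=0$ when $\hat\lambda=0$ on $D(S_{XY})$. Suppose that $\lambda\ne0$, so that $S$ has at least two points.

**(i)** For $p=1$ we have $D(S)=R$, a contradiction. Let $p=2$, and identify lines through the origin with angles modulo $\pi$. Let $\mathcal U$ be the set of lines on which $\hat\lambda$ is not identically zero. It is open and nonempty, and it contains no direction of a chord of $S$.

If $\varphi\in\mathcal U$, the projection onto the line $\varphi+\pi/2$ is one-to-one on $S$. The projected measure is then nonzero, so $\varphi+\pi/2\in\mathcal U$. Hence $\mathcal U$ and its nonempty complement are both invariant under rotation by $\pi/2$.

Let $(\varphi_1,\varphi_2)$ be a component of $\mathcal U$. Its length is at most $\pi/2$, and none of $\varphi_1,\varphi_2,\varphi_1+\pi/2,\varphi_2+\pi/2$ belongs to $\mathcal U$. Use oblique coordinates $x=ae_1+be_2$, where $e_j=(\cos\varphi_j,\sin\varphi_j)$. The coordinates $a$ and $b$ are multiples of the projections onto the lines $\varphi_2+\pi/2$ and $\varphi_1+\pi/2$. Both marginals of $\lambda$ are therefore zero. For all $a_0,b_0$,

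$$\lambda\{a\le a_0,b\le b_0\}-\lambda\{a>a_0,b>b_0\}=\lambda\{a\le a_0\}-\lambda\{b>b_0\}=0.$$

The set $S$ cannot meet both quadrants, since it would then have a chord with direction in $(\varphi_1,\varphi_2)$. So one of the two measures on the left is zero, and hence both are. (This is the Fréchet–Hoeffding argument for countermonotone laws.) The distribution function of $\lambda$ thus vanishes, a contradiction.

**(ii)** Write $S_{XY}=A_1\cup\dots\cup A_r$. The closure of $\{sz:s\in R,\ z\in A_i-A_k\}$ is $\mathrm{span}(A_i-A_k)$. Lemma 1 gives a contradiction.

**(iii)** Choose one countable set $C$ that works for both laws. Then $\lambda=\sum_I\lambda_I$, where $I$ ranges over the subsets of $\{1,\dots,p\}$ and the terms are mutually singular. Here $\lambda_I$ has a density $g_I(x,c)$ with respect to Lebesgue measure in $x\in R^I$ and counting measure in $c\in C^{I^c}$.

Choose $I$ maximal under inclusion with $\lambda_I\ne0$, and write $g=g_I$. If $I$ is empty, then $\lambda$ is discrete and Lemma 2 gives a contradiction. Suppose that $I$ is nonempty.

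Take $c,c'$, possibly equal, for which

$$E_{c,c'}=\{x:g(x,c)g(x,c')\ne0\}$$

has positive measure, and put $v=c-c'$. For almost every $x\in E_{c,c'}$, both $(x,c)$ and $(x,c')$ belong to $S$. By Steinhaus's theorem, $(y,v)\in S-S$ for all small $y\in R^I$. Thus, for each $\eta\in R^I$,

$$\hat\lambda(\eta,sv)=0\qquad\text{for all large }s.$$

Multiply by $e^{-isa}$, average over $s\in[M,2M]$, and let $M\to\infty$. Dominated convergence gives

$$\int 1\{\langle v,z_{I^c}\rangle=a\}\,e^{i\langle\eta,z_I\rangle}\,d\lambda(z)=0 .$$

So the restriction of $\lambda$ to $\{\langle v,z_{I^c}\rangle=a\}$ has zero marginal on $R^I$. If $J\ne I$ and $\lambda_J\ne0$, then $J\not\supset I$, and the contribution of $\lambda_J$ to this marginal is singular. The absolutely continuous part therefore gives

$$\sum_{c'':\,\langle v,c''\rangle=a}g(x,c'')=0\qquad\text{for almost every }x.$$

Only countably many triples $(c,c',a)$ matter. Discard their exceptional null sets, together with those sets $E_{c,c'}$ that are null. For almost every $x$, the finite measure $\sum_cg(x,c)\delta_c$ then satisfies the hypothesis of Lemma 2, with $B$ its set of atoms. Hence $\lambda_I=0$, a contradiction.

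**(iv)** Fix $y_0\in S_{XY}$. For every $y\in S_{XY}$, the variables $\langle X-y_0,y-y_0\rangle$ and $\langle Y-y_0,y-y_0\rangle$ have the same law. Finitely many of the vectors $y-y_0$ span a subspace containing $Y-y_0$ almost surely. Hence $Y$ also has an exponential moment. For every $k\ge1$,

$$\left\|\int(x-y_0)^{\otimes k}d\lambda(x)\right\|^2=\iint\langle x-y_0,y-y_0\rangle^k\,d\lambda(x)\,d\lambda(y)=0 .$$

All moments of $\mu$ and $\nu$ agree, and the exponential moment gives $\mu=\nu$. $\square$

### S5. Proof of Theorem 3

The level follows from exchangeability under $H_0$.

In (2.3), $0\le K_\varepsilon\le1$. If the four observations in each term were replaced by independent copies, the expectation of the sum would be $\delta$. Only terms with a repeated index are affected by this replacement. For each of the six pairs of positions, the terms in which those two indices coincide have total absolute weight at most $4/n$. Hence

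$$|ET_{n,m}-\delta|\le24/n\le\delta/4.$$

Changing $Z_a$ changes $T_{n,m}$ by at most $8/N+4|c_a|\le12|c_a|$, and $\sum_ac_a^2\le2/n$. The bounded differences inequality (McDiarmid, 1989) gives

$$P(T_{n,m}\le\delta/2)\le\exp\left\{-\frac{2(\delta/4)^2}{288/n}\right\}=\exp(-n\delta^2/2304).$$

Now condition on the pooled sample. The empirical law of the frequency does not change under relabeling. Fix a frequency $t$, put $e_a=e^{i\langle t,Z_a\rangle}$, and let $\bar e$ be the average of the $e_a$. For a uniform random permutation $\pi$,

$$E_\pi\left|\sum_ac_{\pi(a)}e_a\right|^2=\frac{\sum_ac_a^2}{N-1}\sum_a|e_a-\bar e|^2\le\frac4n .$$

The relabeled statistic is therefore nonnegative with conditional mean at most $4/n$. On the event $T_{n,m}>\delta/2$, Markov's inequality bounds the p-value by $8/(n\delta)\le\alpha$. $\square$

### S6. Proof of Theorem 4

For $\theta\in[\theta_0,1/2]$ we have $\theta\mu+(1-\theta)\nu\ge\theta_0(\mu+\nu)$. The chord distance with weight $\theta$ is thus at least $4\theta_0^2$ times the chord distance with weight $1/2$. By Theorem 3, it suffices to bound the latter away from zero on the stated class.

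Suppose that it tends to zero along pairs $(\mu_j,\nu_j)$ in the class. By tightness, we may assume that these converge weakly to a pair $(\mu,\nu)$. The limits have Lévy–Prokhorov distance at least $\eta$, and the differences $F_j$ of the characteristic functions converge to $F$ uniformly on compact sets.

By Skorokhod's representation, we may assume that $\Delta_j\to\Delta$ almost surely, and we use the same $\xi$ and $U$ for every $j$. On $\{\Delta\ne0\}$ the frequencies converge, so $F_j(\tau_{\varepsilon,j})\to F(\tau_\varepsilon)$. On $\{\Delta=0\}$ we have $F(\tau_\varepsilon)=0$. Fatou's lemma now shows that the chord distance between $\mu$ and $\nu$ is zero. This contradicts Theorem 1 if $\varepsilon>0$, and Theorem 2(i) if $\varepsilon=0$ and $p\le2$. $\square$
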